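\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{Change in the mean without a domain of attraction:\\ a distribution-free Darling--Erd\H{o}s theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{130mm}
{\bf Abstract.} We consider the maximally selected two-sample Student statistic for testing against at most one change in the mean. Cs\"org\H{o} and Hu (2013) gave a Gumbel limit for it in a part of the domain of attraction of the normal law. We find its asymptotic null distribution under a tail bound that requires neither a finite variance nor attraction to any law. In this class the subsequential limit types are exactly $\exp(-\int e^{-\theta t}\nu(d\theta))$, with $\nu$ compactly supported in $(0,\infty)$, so that linear norming does not give a Gumbel limit in general. Nevertheless, an explicit norming computed from the data gives the standard Gumbel limit throughout the class. Just outside the class, for certain tails of index one with finite mean, the two samples interact and the limit is a randomly shifted Gumbel law.
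\end{minipage}
\end{center}

\section{Introduction and main results}

Suppose that independent real observations $X_1,\dots,X_n$ are recorded in time order, and let $X$ be a non-degenerate random variable with finite mean $\mu$. The problem is to test
\[
H_0:\ X_1,\dots,X_n \text{ are copies of } X
\]
against
\[
H_A:\ \text{for some } 1\le k^*<n,\ EX_i \text{ takes one value for } i\le k^* \text{ and another for } i>k^*.
\]
Put $S_k=\sum_{i\le k}X_i$ and $V_k^2=\sum_{i\le k}X_i^2$. The observations up to time $k$ are compared with the later ones by
\begin{equation}\label{Tkn}
T_{k,n}=\frac{S_k/k-A_k}{\sqrt{\sigma_k^2+\tau_k^2}},\qquad 2\le k\le n-2,
\end{equation}
where $0/0=0$ and
\[
A_k=\frac{S_n-S_k}{n-k},\qquad \sigma_k^2=\frac{\sum_{i\le k}(X_i-S_k/k)^2}{k(k-1)},\qquad \tau_k^2=\frac{\sum_{k<i\le n}(X_i-A_k)^2}{(n-k)(n-k-1)}.
\]
As $k^*$ is unknown, the test statistic is $T_n=\max_{2\le k\le n-2}T_{k,n}$. Write
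\[
L=\log\log n,\qquad a(n)=\sqrt{2L},\qquad b(n)=2L+\tfrac12\log L-\tfrac12\log\pi,
\]
and $l(x)=E(X-\mu)^2I(|X-\mu|\le x)$. According to Cs\"org\H{o} and Hu (2013), {\it under $H_0$,}
\begin{equation}\label{CH}
\lim_{n\to\infty}P\big(a(n)T_n\le t+b(n)\big)=\exp(-e^{-t}),\qquad t\in\mathbb R,
\end{equation}
{\it if $EX^2\log\log(|X|+e)<\infty$} (their Theorem 1.1), {\it or if $l(x)=\exp\{c+\int_a^x\ep(y)\,dy/y\}$ for large $x$, with $\ep(y)\to0$ and $\ep(y)\le C_0/\log y$} (their main result, Theorem 1.2). In both cases $X$ is in the domain of attraction of the normal law (DAN), and $l$ grows at most like a power of $\log x$. Their main proof uses the Gaussian approximation by which Cs\"org\H{o}, Szyszkowicz and Wang (2003) extended the theorem of Darling and Erd\H{o}s (1956) to $\max_{k\le n}S_k/V_k$ when $l(x^2)\le Cl(x)$.

The published work we know of outside DAN does not give the law of $T_n$. Logan, Mallows, Rice and Shepp (1973) found the limit of $S_n/V_n$ under attraction to a stable law. Its logarithmic tail asymptotics and law of the iterated logarithm are due to Shao (1997), and to Jing, Shao and Zhou (2008) in the centered Feller class. Bertoin (1998) proved Darling--Erd\H{o}s theorems near stable laws with deterministic norming, and Aue, Berkes and Horv\'ath (2008) studied unweighted CUSUM processes of such data. The recent sharp bounds of Liu, Shao, Shi and Xu (2026) concern $\max_{k\le n}S_k/V_n$ under more than two moments.

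Our aim is to keep a distribution-free Gumbel limit, as in (\ref{CH}), without assuming that $X$ is attracted to any law. Our tail condition is
\begin{equation}\label{F}
\limsup_{x\to\infty}\frac{xE|X-\mu|I(|X-\mu|>x)}{l(x)}<\infty .
\end{equation}
It holds in all of DAN, where the limit is zero. It also holds whenever
\begin{equation}\label{ratio}
\limsup_{x\to\infty}\frac{P(|X-\mu|>rx)}{P(|X-\mu|>x)}<\frac1r\quad\text{for some } r>1.
\end{equation}
This covers the stable domains of attraction with index in $(1,2)$, as well as tails whose index and skewness oscillate. We also assume that
\begin{equation}\label{A}
P(X=x)=0\quad\text{for all }x\ne\mu ,
\end{equation}
which is already necessary for (\ref{CH}) (cf.\ Remark 1).

We call $\kappa$ an {\it exponent} if $Ee^{z\zeta_t}=e^{t\kappa(z)}$, $\re z\ge0$, for a non-deterministic L\'evy process $\zeta$ whose jumps are bounded above. By strict convexity, $\kappa$ has at most one positive zero $\theta=\theta[\kappa]$. When there is one, let
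\begin{equation}\label{C}
C[\kappa]=\frac1{\theta\kappa'(\theta)}\exp\Big\{\frac1\pi\int_{-\infty}^\infty\log\Big|\kappa\Big(\frac{\theta(1+it)}2\Big)\Big|\frac{dt}{1+t^2}\Big\}.
\end{equation}
Neither number changes when $\kappa$ is multiplied by a positive constant. With $f(y)=y-y^2/2$, consider the compound Poisson exponents
\[
\varphi_\lambda(z)=Ee^{zf(\lambda(X-\mu))}-1,\qquad \lambda\ne0,
\]
and put $\theta(\lambda)=\theta[\varphi_\lambda]$ and $C(\lambda)=C[\varphi_\lambda]$. Under (\ref{F}), both exist and are bounded away from $0$ and $\infty$ for $0<|\lambda|\le\lambda_0$, if $\lambda_0$ is small enough (cf.\ Lemma \ref{scale}). Let $H(x)=E\{(X-\mu)^2\wedge x|X-\mu|\}$ and, following Klass (1976), define $d_n>0$ by $d_n^2=nH(d_n)$. Set
\begin{equation}\label{Lam}
\Lambda_n(u)=\int_{1/d_n\le|\lambda|\le\lambda_0}C(\lambda)\sqrt{\frac{\theta(\lambda)u}{\pi}}\;e^{-\theta(\lambda)u}\,\frac{d\lambda}{|\lambda|},\qquad U_n=\tfrac12(T_n^+)^2 .
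\end{equation}

\begin{thm}\label{th1}
Under $H_0$, (\ref{F}) and (\ref{A}),
\[
\lim_{n\to\infty}\ \sup_{u\ge1}\big|P(U_n\le u)-e^{-\Lambda_n(u)}\big|=0 .
\]
\end{thm}

The function $\Lambda_n$ depends on the unknown tails at every scale up to $d_n$. Our main result is that it can still be estimated from the sample being tested. With $\bar X_n=S_n/n$, let
\[
\hat\varphi_\lambda(z)=\frac1n\sum_{i=1}^ne^{zf(\lambda(X_i-\bar X_n))}-1,\qquad \hat V_n^2=\sum_{i=1}^n(X_i-\bar X_n)^2,\qquad \hat m_n=\frac1n\sum_{i=1}^n|X_i-\bar X_n| .
\]
Define $\hat\Lambda_n$ as in (\ref{Lam}), with $\hat\varphi_\lambda$ in place of $\varphi_\lambda$ and with the range of integration $L/\hat V_n\le|\lambda|\le1/(L\hat m_n)$. The integrand is taken to be zero where $\theta[\hat\varphi_\lambda]$ does not exist.

\begin{thm}\label{th2}
Under $H_0$, (\ref{F}) and (\ref{A}),
\[
\lim_{n\to\infty}P\big(-\log\hat\Lambda_n(U_n)\le t\big)=\exp(-e^{-t}),\qquad t\in\mathbb R .
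\]
\end{thm}

This norming is not linear in $T_n$, and the next theorem shows that linear normings do not suffice. For a probability measure $\nu$ with compact support in $(0,\infty)$, let
\[
F_\nu(t)=\exp\Big\{-\int e^{-\theta t}\,\nu(d\theta)\Big\}.
\]
Let $u_n$ be the largest root of $\Lambda_n(u)=1$, and let $x_n=\sqrt{2u_n}$. The integrand of $\Lambda_n(u_n)$ is a probability density in $\lambda$. Denote by $\nu_n$ the law of $\theta(\lambda)$ under this density.

\begin{thm}\label{th3}
{\rm(i)} Under $H_0$, (\ref{F}) and (\ref{A}), we have $x_n\asymp a(n)$ and
\[
P\big(x_n(T_n-x_n)\le t\big)-F_{\nu_n}(t)\to0,\qquad t\in\mathbb R .
\]
Some deterministic linear norming of $T_n$ has a Gumbel limit if and only if the variance of $\nu_n$ tends to zero.

{\rm(ii)} As $X$ ranges over the laws satisfying (\ref{F}) and (\ref{A}), the non-degenerate limits of linearly normed $T_n$ along subsequences, under $H_0$, are exactly the laws of the same type as some $F_\nu$.
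\end{thm}

Subject to (\ref{A}), both theorems of Cs\"org\H{o} and Hu (2013) are contained in the following special case.

\begin{cor}\label{cor}
Assume $H_0$ and (\ref{A}). If $X\in$ {\rm DAN} and $l(x)\le\exp\{(\log x)^\delta\}$ for some $0<\delta<1$ and all large $x$, then (\ref{CH}) holds.
\end{cor}

Under (\ref{F}), the larger of the two samples in (\ref{Tkn}) has no asymptotic effect on the maximum. This is no longer true at tail index one, even for symmetric laws with finite mean. Let
\begin{equation}\label{kC}
\kappa_{\rm c}(z)=\int_0^\infty\big(e^{-zy^2/2}\cosh(zy)-1\big)\frac{dy}{y^2},\qquad \vt=\theta[\kappa_{\rm c}].
\end{equation}
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, independent of these points. Put $Z=\sum_i\epsilon_i/\Gamma_i$, $Q=\sum_i\Gamma_i^{-2}$ and
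\[
\Xi_\beta=2\int_0^\infty\cosh(\vt\rho^\beta Z)\,e^{-\vt\rho^{2\beta}Q/2}\,d\rho .
\]

\begin{thm}\label{th4}
Assume $H_0$ and (\ref{A}). Suppose that $X-\mu$ is symmetric and that, for some $c_0>0$ and $\beta>1$,
\[
P(|X-\mu|>x)=\frac{c_0}{x(\log x)^\beta}\Big(1+o\Big(\frac1{\log\log x}\Big)\Big),\qquad x\to\infty .
\]
Then, for all $t\in\mathbb R$,
\[
\lim_{n\to\infty}P\Big(\sqrt\vt\,a(n)T_n\le t+b(n)+\log C[\kappa_{\rm c}]+\frac1\beta\log\frac{\vt\kappa_{\rm c}'(\vt)}{L}\Big)=E\exp(-\Xi_\beta e^{-t}).
\]
This limit is not of the type of any $F_\nu$. In particular, it is not a Gumbel law.
\end{thm}

{\bf Remark 1.} Condition (\ref{A}) is not stated by Cs\"org\H{o} and Hu (2013), but (\ref{CH}) needs it. Suppose that $X\in$ DAN has an atom at $x>\mu$. On the event $\{X_1=X_2=x\}$ we have $\sigma_2=0$, and $T_{2,n}$ grows like $n^{1/2+o(1)}$. An atom below $\mu$ has the same effect on $T_{n-2,n}$. Our proofs use (\ref{A}) only to control a bounded number of indices at each end. All our results therefore hold without it if the maximum is restricted to $j_n\le k\le n-j_n$, where $j_n\to\infty$ and $j_n\le\log n$.

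\medskip
{\bf Remark 2.} For a Pareto law with index in $(1,2)$, $\theta(\lambda)$ tends to a limit below one as $\lambda\uparrow0$ (cf.\ the proof of Theorem \ref{th3}). By Theorem \ref{th1}, the critical values given by (\ref{CH}) then reject a true $H_0$ with probability tending to one. The $p$-value $1-\exp(-\hat\Lambda_n(U_n))$ remains asymptotically uniform. We make no claim about the speed of convergence.

\medskip
{\bf Remark 3.} The proofs use several known devices. Writing a self-normalized sum as a supremum of random walks is the method of Shao (1997). Mixtures of exponential martingales go back to Robbins and Siegmund (1970); see de la Pe\~na, Klass and Lai (2007) for their use in self-normalization. Linearizing a boundary near the crossing point is the idea of nonlinear renewal theory (Lai and Siegmund (1977)), where integral formulas akin to (\ref{C}) are familiar (cf.\ Siegmund (1985)).

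\medskip
We leave the following case open.

\medskip
{\bf Question 1.} What is the limit law of $T_n$ for skewed tails of index one, or for Cauchy observations?

\section{Proofs of Theorems \ref{th1}--\ref{th4}}

Except in the construction for Theorem \ref{th3}(ii), we take $\mu=0$. We extend the sample to an infinite i.i.d.\ sequence with natural filtration $(\mathcal F_k)$. The letters $c,K$ denote positive constants that may depend on the law of $X$, and ``w.h.p.'' means with probability tending to one. {\it Case F} refers to (\ref{F}), and {\it Case C} to the hypotheses of Theorem \ref{th4}. Unless stated otherwise, the lemmas hold in both cases, and they apply to $-X$ as well as to $X$.

In Case F put $N(x)=x^2/H(x)$. The right derivative of $H$ is $H'(x)=E|X|I(|X|>x)$, and $H=l+xH'$. Hence $xH'(x)\le(1-\gamma)H(x)$ for some $\gamma\in(0,1)$ and all large $x$. In Case C put $N(x)=x(\log x)^\beta/c_0$ and $\gamma=0$, and redefine $d_n$ by $N(d_n)=n$. In both cases, using Karamata's theorem in the second, there is an $x_0$ such that for $y\ge x\ge x_0$,
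\begin{gather}
(y/x)^{1+\gamma}\le N(y)/N(x)\le(y/x)^2,\label{N}\\
\frac{l(x)}{x^2}\ge\frac c{N(x)},\qquad P(|X|>x)+\frac{|EXI(|X|\le x)|}{x}+\frac{l(x)}{x^2}\le\frac K{N(x)}.\label{trunc}
\end{gather}
Thus $D:=\log d_n$ satisfies $c\log n\le D\le2\log n$ for large $n$. For $x\ge x_0$ we also have
\begin{equation}\label{SV}
P\Big(\max_{k\le m}|S_k|+V_m>x\Big)\le\frac{Km}{N(x)},\qquad P(V_m\le x)\le e^{1-cm/N(x)}.
\end{equation}
The first bound follows by truncation at $x$, (\ref{trunc}), and the inequalities of Kolmogorov and Markov. The second follows from $Ee^{-X^2/x^2}\le1-l(x)/(2x^2)$.

For $s\in\mathbb R$ and intervals $I$, let
\[
W_k(s)=\sum_{i\le k}f(e^{-s}X_i)=e^{-s}S_k-\tfrac12e^{-2s}V_k^2,\qquad M(I)=\sup_{k\ge0,\ s\in I}W_k(s).
\]
The steps of these walks are at most $1/2$, and $W_k(s)>0$ implies $W_k(s')>0$ for $s'>s$. With $R_k=S_k/V_k$,
\begin{equation}\label{sup}
\sup_sW_k(s)=\tfrac12(R_k^+)^2 .
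\end{equation}
Finally, put
\[
\kappa_s=N(e^s)\varphi_{e^{-s}},\qquad\theta_s=\theta[\kappa_s],\qquad C_s=C[\kappa_s],\qquad\psi(s,v)=P\Big(\sup_kW_k(s)>v\Big).
\]
We need five lemmas.

\begin{lemma}\label{expo}
Let $\kappa$ be the exponent of a L\'evy process $\zeta$, and suppose that it has a positive zero $\theta$.

{\rm(a)} Let exponents $\kappa^{(j)}$ converge to $\kappa$ on a strip $\theta'\le\re z\le\theta''$, where $0<\theta'<\theta/2$ and $\theta''>\theta$, and let $|\kappa^{(j)}(z)|\le K(1+|z|)^4$ there. Then $\theta[\kappa^{(j)}]\to\theta$ and $C[\kappa^{(j)}]\to C[\kappa]\in(0,\infty)$. Moreover, $\theta[\kappa^{(j)}]-z_j=O(|\kappa^{(j)}(z_j)|)$ for any real $z_j\to\theta$.

{\rm(b)} If $\zeta$ has unbounded variation, then $e^{\theta v}P(\sup_t\zeta_t>v)\to C[\kappa]$ as $v\to\infty$.
\end{lemma}

\noindent{\bf Proof.} (a) By Vitali's theorem, the functions and their derivatives converge locally uniformly inside the strip. Since $\kappa'(\theta)>0$, the assertions on the zeros follow. Every exponent satisfies $\re\kappa(z)\le\kappa(\re z)$, and $\kappa(\theta/2)<0$. Hence, for large $j$, $|\kappa^{(j)}|$ is bounded away from zero on the line of integration in (\ref{C}), and dominated convergence applies.

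(b) Let $\Phi_+$ and $\Phi_-$ be the Laplace exponents of the ascending (killed) and descending ladder height processes. Normalize them so that the Wiener--Hopf factorization reads $-\kappa(z)=\Phi_+(-z)\Phi_-(z)$. The upward jumps are bounded, so $\Phi_+$ is entire and the identity holds for $\re z\ge0$. It gives $\Phi_+(-\theta)=0$ and $\kappa'(\theta)=\Phi_+'(-\theta)\Phi_-(\theta)$. The process $\zeta$ is non-lattice and satisfies $Ee^{\theta\zeta_1}=1$. For such a process, Cram\'er's estimate (Bertoin and Doney (1994)) states that
\[
\lim_{v\to\infty}e^{\theta v}P\Big(\sup_t\zeta_t>v\Big)=\frac{\Phi_+(0)}{\theta\Phi_+'(-\theta)} .
\]
The right side equals $\Psi(\theta)/(\theta\kappa'(\theta))$, where $\Psi(z)=\Phi_+(z-\theta)\Phi_-(z)$. Both factors of $\Psi$ are Laplace exponents of non-zero subordinators, so $c\le|\Psi(z)|\le K|z|^2$ for $\re z\ge\theta/2$. On the line $\re z=\theta/2$ we have $z-\theta=-\bar z$, and hence $|\Psi|=|\kappa|$. Poisson's formula for $\log|\Psi|$ in this half-plane, evaluated at $\theta$, gives (\ref{C}). $\Box$

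\begin{lemma}\label{scale}
There are $s_0\ge1+\log x_0$ and $\theta_*,\theta^*\in(0,\infty)$ with the following properties.

{\rm(a)} For $s\ge s_0$, we have $2\theta_*\le\theta_s\le\theta^*/2$, $c\le C_s\le K$ and $\kappa_s(\theta_*)\le-c$.

{\rm(b)} As $s\to\infty$ and $t\to0$, $\theta_{s+t}-\theta_s\to0$ and $C_{s+t}-C_s\to0$.

{\rm(c)} Let $\tilde\kappa$ be an exponent with $|\tilde\kappa(z)-\kappa_s(z)|\le\eta(1+|z|)^4$ on $\Sigma=\{\theta_*/2\le\re z\le\theta^*\}$. As $s\to\infty$ and $\eta\to0$, $\theta[\tilde\kappa]-\theta_s=O(\eta)$ and $C[\tilde\kappa]-C_s\to0$, uniformly in $\tilde\kappa$.

{\rm(d)} As $s,v\to\infty$, $e^{\theta_sv}\psi(s,v)-C_s\to0$.
\end{lemma}

\noindent{\bf Proof.} We first show that every sequence $s_j\to\infty$ has a subsequence along which $\kappa_{s_j}$ converges, for $\re z\ge0$, to an exponent $\kappa$ as in Lemma \ref{expo}(b).

In Case F consider the probability measures $G_x(dy)=N(x)(y^2\wedge|y|)P(X/x\in dy)$. Since $EX=0$,
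\begin{equation}\label{G}
\kappa_s(z)=\int\frac{e^{zf(y)}-1-zy}{y^2\wedge|y|}\,G_{e^s}(dy),
\end{equation}
and the integrand extends to a bounded continuous function of $y$. For $r\ge1$ and $x\ge rx_0$,
\[
G_x(|y|>r)=\frac{xH'(rx)}{H(x)}\le r^{-\gamma},\qquad G_x(|y|\le1/r)=\frac{l(x/r)}{H(x)}\ge\gamma r^{\gamma-1}.
\]
By the first bound, $G_{e^{s_j}}$ converges weakly to some $G$ along a subsequence. Let $\xi$ be the mean zero L\'evy process with Gaussian variance $G\{0\}$ and L\'evy measure $G(dy)/(y^2\wedge|y|)$ on $y\ne0$. By the second bound, $\xi$ has unbounded variation. The limit $\kappa$ of (\ref{G}) is the exponent of $\zeta=\xi-[\xi]/2$, where $[\xi]$ is the quadratic variation. Since $-\infty\le E\zeta_1<0$, $\kappa$ is negative just to the right of zero. Since $\zeta$ has unbounded variation, $P(\zeta_1>0)>0$. So $\kappa(z)\to\infty$ as $z\to+\infty$, and $\kappa$ has a positive zero.

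In Case C, symmetry and regular variation give $\kappa_s\to\kappa_{\rm c}$, which is the exponent of $\xi-[\xi]/2$ for a symmetric Cauchy process $\xi$. The variation is again unbounded. Also $\kappa_{\rm c}(1)<0$, because $\cosh y<e^{y^2/2}$ for $y>0$. So there is a positive zero here too.

In both cases $\kappa_{s_j+t_j}$ has the same limit as $\kappa_{s_j}$ if $t_j\to0$; in Case F this is because $G$ is unchanged. By (\ref{trunc}), $|\kappa_s(z)|\le K(1+|z|)^2$ on every strip $0\le\re z\le\theta''$. Parts (a)--(c) now follow from Lemma \ref{expo}(a) by arguing along subsequences. In particular, $e^{\theta_*W_k(s)}$ is a supermartingale, and
\begin{equation}\label{late}
P\Big(\sup_{k\ge m}W_k(s)>-B\Big)\le\exp\{\theta_*B-cm/N(e^s)\},\qquad B\ge0,\ s\ge s_0 .
\end{equation}

For (d), take a subsequence as above. The characteristic function of $W_{\lfloor N(e^{s_j})\rfloor}(s_j)$ converges to that of $\zeta_1$. By Skorokhod's theorem for random walks (cf.\ Kallenberg (2002), Theorem 16.14), the rescaled walks converge weakly to $\zeta$. Together with (\ref{late}), this gives $\sup_kW_k(s_j)\stackrel{d}{\to}\sup_t\zeta_t$.

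Put $g_s(v)=e^{\theta_sv}\psi(s,v)$. For $v\ge B\ge1$, let $\sigma$ be the first $k$ with $W_k(s)>v-B$. The martingale $e^{\theta_sW_k(s)}$ is bounded up to time $\sigma$ and tends to zero, so $E(e^{\theta_sW_\sigma(s)};\sigma<\infty)=1$. By the strong Markov property,
\[
g_s(v)=E\big(e^{\theta_sW_\sigma(s)}g_s(v-W_\sigma(s));\ \sigma<\infty\big).
\]
Thus $g_s(v)$ is an average of values of $g_s$ on $[B-\frac12,B]$. The weak convergence and the monotonicity of $\psi(s,\cdot)$ therefore give
\[
\limsup_{j\to\infty}\ \sup_{v\ge B}|g_{s_j}(v)-C[\kappa]|\le\sup_{v\ge B-1}\Big|e^{\theta[\kappa]v}P\Big(\sup_t\zeta_t>v\Big)-C[\kappa]\Big| .
\]
Let $B\to\infty$ and apply Lemma \ref{expo}. $\Box$

\medskip
We choose $s_0,\theta_*,\theta^*$ to serve both $X$ and $-X$, and take $\lambda_0=e^{-s_0}$. Define
\[
w_u(s)=C_s\sqrt{\theta_su/\pi}\,e^{-\theta_su},\qquad w_u(I)=\int_Iw_u(s)\,ds .
\]
For a compact interval $I$, let $I^+$ be its closed $1$-neighbourhood, and let $\partial I$ be the set of points within distance $2$ of an endpoint of $I$.

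\begin{lemma}\label{local}
{\rm(a)} If $u\ge4$ and $I\subset[s_0+1,\infty)$, then $P(M(I)>u)\le Kw_u(I^+)$.

{\rm(b)} For every $\ep>0$ there is a $K_\ep$ such that, for all large $u$ and all $I\subset[u,\infty)$ of length between $4$ and $u^4$,
\[
|P(M(I)>u)-w_u(I)|\le\ep w_u(I)+K_\ep w_u(\partial I).
\]
\end{lemma}

\noindent{\bf Proof.} For a compact interval $J\subset[s_0,\infty)$,
\[
Y_k(J)=\int_Jw_u(s)e^{\theta_sW_k(s)}\,ds
\]
is a positive martingale with $Y_0(J)=w_u(J)$. With $v=W_k(s)$, $q=e^{-2s}V_k^2/2$ and $r=e^{-t}$, we have the identity
\begin{equation}\label{parab}
W_k(s+t)=v\{1-(1-r)^2\}+r(1-r)(q-v).
\end{equation}
Its last term is non-negative on at least one side of $t=0$. Hence, for $u\ge4$,
\begin{equation}\label{side}
W_k(s)>u\ \text{ implies }\ W_k\ge u-4\ \text{ on }[s-u^{-1/2},s]\text{ or on }[s,s+u^{-1/2}].
\end{equation}
So $\max_IW_k>u$ implies $Y_k(I^+)\ge c$, and (a) follows from the maximal inequality.

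If $s$ maximizes $W_k$ over $J$, the last term of (\ref{parab}) is non-positive for $s+t\in J$. If $s$ is moreover an interior point, then $q=v$ and the term vanishes. It follows that
\begin{equation}\label{Ybound}
Y_k(J)\le Ke^{-\theta_*(u-v)}\quad\text{if } v=\max_JW_k\le u\text{ and }|J|\le u^4+2 .
\end{equation}
Indeed, for $v\ge u/2$ we integrate the bound given by (\ref{parab}), using $|1-e^{-t}|\ge(|t|\wedge1)/2$. For $v<u/2$ we use $Y_k(J)\le Ku^5e^{-2\theta_*(u-v)}$.

To prove (b), fix $A\ge2$ and let $\sigma$ be the first $k$ with $\max_IW_k>u-A$. On $\{\sigma<\infty\}$, denote the maximizer by $\hat s$ and the maximum by $v=u-h$, so that $A-\frac12\le h<A$. The terms $o(1)$ below refer to $u\to\infty$ with $A$ fixed, and are uniform in $I$ and in the sample point. Optional stopping, as in the preceding proof, gives
\begin{equation}\label{stop}
w_u(I)=E(Y_\sigma(I);\ \sigma<\infty),
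\end{equation}
and $Y_\sigma(I)\le K$ by (\ref{Ybound}). Let $\Omega$ be the event that $\sigma<\infty$ and $\hat s$ is at distance at least $1$ from both endpoints of $I$. By (a), applied at level $u-A$,
\begin{equation}\label{edge}
P(\{\sigma<\infty\}\setminus\Omega)\le Ke^{\theta^*A}w_u(\partial I).
\end{equation}
On $\Omega$ we have $W_\sigma(\hat s+t)=v-v(1-e^{-t})^2$. Substituting $t=y/\sqrt u$ and using Lemma \ref{scale}(b), we find
\begin{equation}\label{laplace}
Y_\sigma(I)=C_{\hat s}e^{-\theta_{\hat s}h}\int_{-\infty}^\infty\sqrt{\theta_{\hat s}/\pi}\,e^{-\theta_{\hat s}y^2}dy+o(1)=C_{\hat s}e^{-\theta_{\hat s}h}+o(1).
\end{equation}
Here the integrand is at most $Ke^{-cy^2}$ for $|t|\le1$, and the rest of $I$ contributes $O(u^5e^{-cu})$.

Next we show that, on $\Omega$,
\begin{equation}\label{cond}
\psi(\hat s,h)\le P(M(I)>u\mid\mathcal F_\sigma)\le\psi(\hat s,h-2u^{-1/2})+o(1).
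\end{equation}
The lower bound comes from following the single walk $W_k(\hat s)$. For the upper bound, let $\xi_j=e^{-\hat s}(S_{\sigma+j}-S_\sigma)$ and $\eta_j=e^{-2\hat s}(V_{\sigma+j}^2-V_\sigma^2)$. On $\Omega$ we have $e^{-\hat s}S_\sigma=e^{-2\hat s}V_\sigma^2=2v$. So (\ref{sup}) gives
\[
\sup_sW_{\sigma+j}(s)\le\frac{(2v+\xi_j)^2}{2(2v+\eta_j)}=W_{\sigma+j}(\hat s)+\frac{(\xi_j-\eta_j)^2}{2(2v+\eta_j)} .
\]
Fix $T,B>0$ and put $m=\lceil TN(e^{\hat s})\rceil$. By (\ref{N}) and (\ref{SV}), with conditional probability $1-o(1)$ we have $|\xi_j|+\sqrt{\eta_j}\le u^{1/8}$ for all $j\le m$. The last fraction is then at most $2u^{-1/2}$. A crossing of level $u$ by time $\sigma+m$ thus has conditional probability at most $\psi(\hat s,h-2u^{-1/2})+o(1)$.

By (\ref{late}), we also have $\sup_sW_{\sigma+m}(s)\le u-B$ outside an event of conditional probability at most $e^{\theta_*B-cT}+o(1)$. In that case (\ref{Ybound}), with $J=I^+$, and the proof of (a) bound the probability of a later crossing by $Ke^{-\theta_*B}$. Letting $u$, then $T$, then $B$ tend to infinity proves (\ref{cond}).

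Now choose $A$ large in terms of $\ep$. Lemma \ref{scale}(d), (\ref{laplace}) and (\ref{cond}) show that, on $\Omega$ and for large $u$,
\[
|P(M(I)>u\mid\mathcal F_\sigma)-Y_\sigma(I)|\le\ep Y_\sigma(I).
\]
Taking expectations and using (\ref{stop}) and (\ref{edge}) gives (b). $\Box$

\medskip
Call an interval $I\subset[s_0+1,\infty)$ {\it short} if $|I|=O(L^3)$. For $u\asymp L$, we have $w_u(I^+)\to0$ uniformly over short intervals, and hence $P(M(I)>u)\to0$.

\begin{lemma}\label{poisson}
Fix $r$. Let $J_1,\dots,J_r\subset[s_0+1,2\log n]$ be compact intervals with disjoint interiors, and let $v_1,\dots,v_r\asymp L$, all depending on $n$. Then
\[
P\big(M(J_i)\le v_i,\ 1\le i\le r\big)=\exp\Big\{-\sum_{i=1}^rw_{v_i}(J_i)\Big\}+o(1).
\]
\end{lemma}

\noindent{\bf Proof.} Consider one interval $J$, with level $u$. By averaging over translations, choose a grid of span $L^3$ whose $2L^2$-neighbourhood $\mathcal N$ satisfies $w_u(J\cap\mathcal N)\le4w_u(J)/L$. Let $p_0<\dots<p_m$ be the grid points in $J$. If there are fewer than two, $J$ is short and can be ignored. Put $I_j=[p_{j-1}+L^2,p_j-L^2]$, $n_j=\lfloor N(e^{p_j})\rfloor$ and
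\[
M_j'=\max\{W_k(s)-W_{n_{j-1}}(s):\ n_{j-1}\le k\le n_j,\ s\in I_j\}.
\]
The variables $M_j'$ use disjoint sets of observations. They are therefore independent, also across different intervals $J_i$.

By (\ref{N}) and (\ref{SV}), outside an event of probability at most $Ke^{-L^2/2}$ we have $|W_k(s)|\le1/L$ for all $k\le n_{j-1}$ and $s\in I_j$. By (\ref{late}) at the right endpoint of $I_j$, outside an event of probability at most $\exp(-ce^{L^2})$ we have $W_k(s)\le0$ for all $k\ge n_j$ and $s\in I_j$. Since $m\le2e^L$,
\begin{equation}\label{couple}
\sum_jP(|M(I_j)-M_j'|>1/L)\to0 .
\end{equation}
The sets $\partial I_j$ lie in $J\cap\mathcal N$, and $w_{u\pm2/L}(s)\sim w_u(s)$ uniformly in $s$. Lemma \ref{local}(b) therefore gives
\[
\sum_jP(M(I_j)>u\pm2/L)=(1+o(1))w_u(J)+o(1),
\]
and the terms tend to zero uniformly. By (\ref{couple}), the same is true of $\sum_jP(M_j'>u\pm1/L)$. Independence and (\ref{couple}) now give the assertion with each $J_i$ replaced by the union of its blocks.

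This suffices along subsequences on which $\sum_iw_{v_i}(J_i)\to\infty$. Along subsequences on which the sum is bounded, note that the rest of $J$ consists of two short intervals and the gaps between the blocks. By Lemma \ref{local}(a), level $u$ is exceeded there with probability at most $Kw_u(J)/L+o(1)$, which tends to zero. $\Box$

\medskip
Put $k_1=\lceil\log n\rceil$, $k_2=\lfloor n/\log n\rfloor$ and $U_n'=\max_{k_1\le k\le k_2}(T_{k,n}^+)^2/2$.

\begin{lemma}\label{reduce}
{\rm(a)} Let $u\asymp L$. Then, w.h.p., every pair $(k,s)$ with $W_k(s)>u$, and with $k\le n$ or $s\le D$, satisfies both $k_1\le k\le k_2$ and $2L\le s\le D-2L$.

{\rm(b)} Under (\ref{A}), $\max\{|T_{k,n}|:2\le k\le n/2,\ k\notin[k_1,k_2]\}=o_P(\sqrt L)$.

{\rm(c)} We have
\[
U_n'=\max_{k_1\le k\le k_2}\ \sup_s\big\{W_k(s)-e^{-s}kA_k-\tfrac12e^{-2s}k^2\tau_k^2\big\}+o_P(1).
\]

{\rm(d)} In Case F, $U_n'=\max_{k_1\le k\le k_2}\sup_sW_k(s)+o_P(1)$.
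\end{lemma}

\noindent{\bf Proof.} (a) Almost surely $W_k(s_0+1)>0$ for only finitely many $k$, and always $W_k(s)\le k/2$. So $\sup\{W_k(s):k\ge0,\ s\le s_0+1\}$ is finite. The intervals $[s_0+1,2L]$ and $[D-2L,D+L]$ are short. By (\ref{SV}), w.h.p.\ $W_k(s)\le1$ whenever $s\ge D+L$ and $k\le n$, and also whenever $s\ge2L$ and $k\le k_1$. By (\ref{late}), w.h.p.\ $W_k(s)\le0$ whenever $s\le D-2L$ and $k\ge k_2$. These facts prove (a).

Apply (a), (\ref{sup}) and Lemma \ref{local}(a) to $X$ and to $-X$, with $u$ an arbitrarily small, or a sufficiently large, multiple of $L$. This gives
\begin{equation}\label{R}
\max\{|R_k|:k\le n,\ k\notin[k_1,k_2]\}=o_P(\sqrt L),\qquad\max_{k\le n}|R_k|=O_P(\sqrt L).
\end{equation}

(b) Let $t_k=S_k/(k\sigma_k)=R_k\{(k-1)/(k-R_k^2)\}^{1/2}$. By (\ref{A}), each $t_k$ with $k\ge2$ is almost surely finite. The strong law gives $R_k^2/k\to0$ almost surely, so $|t_k|\le2|R_k|$ for all large $k$. Now $|T_{k,n}|\le|t_k|+|A_k|/\tau_k$, and $(A_k/\tau_k)_{k\le n/2}$ has the same law as $(t_{n-k})_{k\le n/2}$. So (b) follows from (\ref{R}).

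(c) Uniformly in $k_1\le k\le k_2$, we have $k^2\sigma_k^2=V_k^2(k-R_k^2)/(k-1)=V_k^2(1+O_P(L/k_1))$. Hence
\[
T_{k,n}=(1+O_P(L/k_1))\tilde T_k,\qquad\tilde T_k=\frac{S_k-kA_k}{\sqrt{V_k^2+k^2\tau_k^2}} .
\]
Here $|\tilde T_k|\le|R_k|+|A_k|/\tau_k=O_P(\sqrt L)$ uniformly, and $(\tilde T_k^+)^2/2$ is the supremum over $s$ in (c).

(d) By (\ref{SV}), $\max_{k\le k_2}(|A_k|+\tau_k)=O_P(d_n/n)$. Also $P(V_m\le d_m/L)\le\exp(1-cL^{1+\gamma})$ for $m\ge k_1/2$. Summing over the powers of two up to $n$, and using $d_{2m}\le2d_m$, we see that w.h.p.\ $V_k\ge d_k/(2L)$ for all $k_1\le k\le n$. By (\ref{N}), uniformly in $k_1\le k\le k_2$,
\[
k(|A_k|+\tau_k)/V_k=O_P\big(L(k_2/n)^{\gamma/(1+\gamma)}\big)=O_P(e^{-cL}).
\]
Thus $(\tilde T_k^+)^2-(R_k^+)^2=o_P(1)$ uniformly, and (d) follows from (\ref{sup}). $\Box$

\medskip
The indices $k>n/2$ are handled by the symmetry
\begin{equation}\label{mirror}
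T_{k,n}(X_1,\dots,X_n)=T_{n-k,n}(-X_n,\dots,-X_1).
\end{equation}

\noindent{\bf Proof of Theorem \ref{th1}.} Let $u\asymp L$. The maximum in Lemma \ref{reduce}(d) depends only on the first $k_2$ observations. By Lemmas \ref{reduce}(a) and \ref{poisson}, it is at most $u$ with probability $\exp\{-w_u([s_0,D])\}+o(1)$. Note that $w_u([s_0,D])$ is the part of $\Lambda_n(u)$ with $\lambda>0$. The corresponding maximum for the reflected sample in (\ref{mirror}) depends only on the last $k_2$ observations, and it gives the part with $\lambda<0$. The remaining indices are negligible by Lemma \ref{reduce}(b). The errors $o_P(1)$ are harmless, because $\Lambda_n(u+o(1))\sim\Lambda_n(u)$. Thus $P(U_n\le u)=e^{-\Lambda_n(u)}+o(1)$ for every sequence $u\asymp L$.

By Lemma \ref{scale}(a),
\begin{equation}\label{range}
c\sqrt u\,e^{L-\theta^*u}\le\Lambda_n(u)\le K\sqrt u\,e^{L-\theta_*u}.
\end{equation}
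So $\Lambda_n\to\infty$ uniformly on $[1,L/(2\theta^*)]$, and $\Lambda_n\to0$ uniformly on $[2L/\theta_*,\infty)$. The monotonicity of $P(U_n\le u)$ extends the approximation to these two ranges. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.} We treat $\lambda=e^{-s}$; negative $\lambda$ are treated in the same way. Put $\hat\kappa_s=N(e^s)\hat\varphi_{e^{-s}}$ and $\gamma'=\gamma\wedge\frac14$. We claim that
\begin{equation}\label{emp}
\sup_{s_0\le s\le D}\ \sup_{z\in\Sigma}\ e^{\gamma'(D-s)}\frac{|\hat\kappa_s(z)-\kappa_s(z)|}{(1+|z|)^4}=O_P(1).
\end{equation}
Let $g_z(y)=e^{zf(y)}-1$. For $z\in\Sigma$ we have $\sup_y|g_z'(y)|\le K|z|$, and $\bar X_n=O_P(d_n/n)$. By (\ref{N}), removing $\bar X_n$ from the definition of $\hat\kappa_s(z)$ changes it by at most
\[
K|z|N(e^s)e^{-s}|\bar X_n|=O_P(1)|z|e^{-\gamma(D-s)} .
\]
It remains to bound $\delta(s,z)=n^{-1}\sum_{i\le n}g_z(e^{-s}X_i)-Eg_z(e^{-s}X)$. Regard $g_z(e^{-s}x)$ as a function of $s$, $\re z$ and $\operatorname{Im}z$, and consider its eight mixed derivatives of order at most one in each variable. Each is bounded by $K(1+|z|)(e^{-s}|x|\wedge1)$. By (\ref{trunc}), the corresponding derivatives of $\delta$ have $L^2$ norms at most $K(1+|z|)(nN(e^s))^{-1/2}$.

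On a box of fixed size, a smooth function is bounded by a constant times the sum of the integrals of the moduli of these eight derivatives. For integers $j\ge0$ and $m$, take the box $j\le D-s\le j+1$, $z\in\Sigma$, $m\le\operatorname{Im}z\le m+1$. Since $N(e^s)\le ne^{-j}$ there,
\[
E\sup N(e^s)|\delta(s,z)|\le K(1+|m|)e^{-j/2}.
\]
Multiplying by $e^{j/4}(1+|m|)^{-4}$ and summing over the boxes proves (\ref{emp}).

By (\ref{SV}), $\log\hat V_n=D+O_P(1)$, and $\hat m_n\to E|X|$ almost surely. In terms of $s$, the range of integration of $\hat\Lambda_n$ is therefore
\[
[\log L+O_P(1),\ D-\log L+O_P(1)].
\]
On this range, (\ref{emp}) and Lemma \ref{scale}(c) give, uniformly,
\[
\theta[\hat\kappa_s]-\theta_s=O_P(1)e^{-\gamma'(D-s)}=o_P(1),\qquad C[\hat\kappa_s]-C_s=o_P(1).
\]
Let $L/(2\theta^*)\le u\le2L/\theta_*$. For $L\le s\le D-L$ we have $u(\theta[\hat\kappa_s]-\theta_s)=o_P(1)$, so the ratio of the integrands of $\hat\Lambda_n(u)$ and $\Lambda_n(u)$ is $1+o_P(1)$. The rest of either range has length $O(L)$, and w.h.p.\ the integrands there are at most $K\sqrt u\,e^{-\theta_*u}$. Hence $\hat\Lambda_n(u)=(1+o_P(1))\Lambda_n(u)+o_P(1)$, uniformly for these $u$.

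By Theorem \ref{th1} and (\ref{range}), $U_n$ lies in this interval of levels w.h.p. On it, $\Lambda_n$ is continuous and strictly decreasing for large $n$. Theorem \ref{th1} then gives $P(\Lambda_n(U_n)\ge y)\to e^{-y}$ for all $y>0$. The same follows for $\hat\Lambda_n(U_n)$, and we take $y=e^{-t}$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.} By (\ref{range}), $u_n\asymp L$. By definition,
\[
\Lambda_n(u_n+t)=\sqrt{1+t/u_n}\int e^{-\theta t}\nu_n(d\theta).
\]
As $(x_n+t/x_n)^2/2=u_n+t+o(1)$, Theorem \ref{th1} gives the approximation in (i). The measures $\nu_n$ are supported in $[\theta_*,\theta^*]$. By compactness and the convergence of types theorem, every non-degenerate subsequential limit is of the type of $F_\nu$, for a limit point $\nu$ of $(\nu_n)$. By uniqueness of Laplace transforms, $F_\nu$ is of Gumbel type exactly when $\nu$ is a point mass. So a Gumbel limit forces the variance of $\nu_n$ to tend to zero. Conversely, if the variance tends to zero, multiplying $x_n(T_n-x_n)$ by the mean of $\nu_n$ gives the standard Gumbel limit.

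It remains to produce a given $F_\nu$. For $1<\alpha<2$ consider the exponents
\[
\kappa^{\pm,\alpha}(z)=\alpha\int_0^\infty h_\pm(y)\,y^{-1-\alpha}dy,\qquad h_\pm(y)=e^{zf(\pm y)}-1\mp zy .
\]
They have positive zeros $\theta_\alpha^\pm$, as in the proof of Lemma \ref{scale}, and these are continuous in $\alpha$. For $y>0$ we have $e^{f(y)}<1+y$ and $e^{f(-y)}>1-y$. Hence $\theta_\alpha^-<1<\theta_\alpha^+$. For fixed $z>0$, $\kappa^{-,\alpha}(z)\to\infty$ as $\alpha\downarrow1$, and $(2-\alpha)\kappa^{-,\alpha}(z)\to z(z-1)$ as $\alpha\uparrow2$. So $\theta_\alpha^-$ takes every value in $(0,1)$.

A dilation of $\nu$ does not change the type of $F_\nu$. We may thus assume that its support lies in $\{\theta_\alpha^-:\alpha'\le\alpha\le\alpha''\}$, where $1<\alpha'<\alpha''<2$. Choose $\alpha_{ij}\in[\alpha',\alpha'']$, $1\le i\le j$, so that the empirical distribution of the points $\theta_{ij}=\theta^-_{\alpha_{ij}}$ tends to $\nu$ as $j\to\infty$. Let $C_{ij}=C[\kappa^{-,\alpha_{ij}}]$.

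We build a step function $\alpha(\cdot)$ on $[0,\infty)$ in stages. At stage $j$, pick $v_j\ge j$ larger than the total length of the earlier stages, and append $j$ intervals. On the $i$th of them set $\alpha(\cdot)=\alpha_{ij}$, and give it the length
\[
\big(j\,C_{ij}\sqrt{\theta_{ij}v_j/\pi}\;e^{-\theta_{ij}v_j}\big)^{-1}.
\]
Let $X\ge1$ have the continuous law given by $P(X>e^s)=\exp\{-\int_0^s\alpha(r)\,dr\}$, $s\ge0$. It has a finite mean $\mu$ and satisfies (\ref{ratio}), and hence (\ref{F}). For large $j$, choose $n_j$ so that $\log d_{n_j}$ is within $1$ of the end of stage $j$.

The points $s$ that belong to earlier stages, or lie within $v_j$ of an endpoint of an interval of stage $j$, have total length $O(v_j^2)$. They contribute $o(1)$ to $\Lambda_{n_j}(v_j+t)$. Let $s$ be any other point of the $i$th interval. The ratio $P(X>e^sy)/P(X>e^s)$ equals $y^{-\alpha_{ij}}$ for $|\log y|\le v_j$, and is at most $y^{-\alpha'}\vee y^{-\alpha''}$ for all $y>0$. On any fixed strip $0<\theta'\le\re z\le\theta''$ we have $|h_\pm'(y)|\le K(1+|z|)^2(|y|\wedge1)$. Therefore
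\begin{align*}
\varphi_{\pm e^{-s}}(z)&=Eh_\pm(e^{-s}(X-\mu))=\int_0^\infty h_\pm'(y)P(X>e^sy)\,dy+O\big((1+|z|)^2e^{-2s}\big)\\
&=P(X>e^s)\big\{\kappa^{\pm,\alpha_{ij}}(z)+O\big((1+|z|)^2e^{-cv_j}\big)\big\}.
\end{align*}
By Lemma \ref{expo}(a) and the compactness of $[\alpha',\alpha'']$, we get $\theta(\pm e^{-s})=\theta^\pm_{\alpha_{ij}}+O(e^{-cv_j})$ and $C(-e^{-s})=C_{ij}+o(1)$, uniformly. The positive $\lambda$ contribute $o(1)$, since their exponents exceed one while $\sup_{i,j}\theta_{ij}<1$. The choice of the lengths now gives
\[
\Lambda_{n_j}(v_j+t)=\frac1j\sum_{i\le j}e^{-\theta_{ij}t}+o(1)\to\int e^{-\theta t}\nu(d\theta).
\]
By Theorem \ref{th1}, $\sqrt{2v_j}\,(T_{n_j}-\sqrt{2v_j})$ converges in distribution to $F_\nu$. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.} In DAN, $H\sim l$ is slowly varying. Hence $D\sim\frac12\log n$, and $G_x$ converges to the point mass at zero. So $\kappa_s(z)\to z(z-1)/2$, the exponent of a Brownian motion with drift $-1/2$. By Lemma \ref{expo}, $\theta_s\to1$ and $C_s\to1$. Since $|e^{f(y)}-1-y|\le K(|y|^3\wedge|y|)$, we have, with $x=e^s$,
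\[
|\theta_s-1|\le K|\kappa_s(1)|\le\frac{K\,E(|X|^3\wedge x^2|X|)}{xH(x)}=\frac{2K}{xH(x)}\int_0^xyH'(y)\,dy\le\frac{2K}x\int_0^x\frac{yH'(y)}{H(y)}\,dy .
\]
Integration gives $\int_{s_0}^D|\theta_s-1|\,ds=O(1+|\log H(d_n)|)=O(D^\delta)$. Thus $|\theta_s-1|\le L^{-2}$ on $[s_0,D]$, except on a set of measure $O(L^2D^\delta)$.

Take $u=(t+b(n))^2/(4L)=L+\frac12\log(L/\pi)+t+o(1)$. The range $s\le L$ is negligible, and $e^{-\theta_su}=e^{-u}D^{o(1)}$ for $s\ge L$, so the exceptional set is negligible too. Adding the contribution of $-X$, we obtain $\Lambda_n(u)=(2+o(1))D\sqrt{u/\pi}\,e^{-u}+o(1)\to e^{-t}$. Theorem \ref{th1} now gives (\ref{CH}). $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th4}.} We are in Case C. Write $\dot\kappa=\kappa_{\rm c}'(\vt)$.

We first compute the intensity. Let $g(y)=e^{-\vt y^2/2}\cosh(\vt y)-1$. Then $|g'(y)|\le Kye^{-y}$ for $y\ge0$, $\int_0^\infty g'(y)y^{-1}dy=\kappa_{\rm c}(\vt)=0$, and
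\[
\kappa_s(\vt)=\int_0^\infty g'(y)N(e^s)P(|X|>e^sy)\,dy .
\]
For $y\ge e^{-s/2}$ we have $yN(e^s)P(|X|>e^sy)=1+o(1/\log s)+O(|\log y|/s)$. For smaller $y$ this quantity is at most $Ks^\beta$, by Markov's inequality. Hence $\kappa_s(\vt)=o(1/\log s)$. Lemma \ref{expo}(a) gives $\theta_s=\vt+o(1/\log s)$ and $C_s\to C[\kappa_{\rm c}]$.

Define $\Delta$ and $u$, both depending on $n$, by
\[
\Delta=(\vt\dot\kappa/L)^{1/\beta}\log n,\qquad C[\kappa_{\rm c}]\sqrt{L/\pi}\;e^{-\vt u}\Delta=1 .
\]
Then $\vt u=L+O(\log L)$. Uniformly for $t=O(\log L)$, we have $w_{u+t}([s_0,\sqrt\Delta])\to0$ and
\begin{equation}\label{flat}
w_{u+t}(s)=(1+o(1))\,e^{-\vt t}/\Delta,\qquad s\ge\sqrt\Delta .
\end{equation}

Next we locate the high values in time. Put $y_k(s)=e^{-s}kd_n/n$. For fixed $A$, we claim that
\begin{equation}\label{time}
y_k(s)=(1+o_P(1))(s/\Delta)^\beta\quad\text{uniformly over }\{(k,s):2L\le s\le D,\ W_k(s)>u-A\}.
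\end{equation}
By (\ref{side}), each such pair has a point $s'\in L^{-1}\mathbb Z$ with $s'-s=o(1)$ and $W_k(s')\ge u-A-4$. For $z>0$, the sequence $\exp\{zW_k(s')-k\kappa_{s'}(z)/N(e^{s'})\}$ is a supermartingale. Fix $\ep\in(0,1)$ and a small $\eta>0$. Apply the maximal inequality with $z=\vt+\eta$ to the times $k\le(1-\ep)uN(e^{s'})/\dot\kappa$, and with $z=\vt-\eta$ to the times $k\ge(1+\ep)uN(e^{s'})/\dot\kappa$. The probability that $W_k(s')\ge u-A-4$ at any of these times is at most
\[
2\exp\{-u(\vt+\ep\eta-K\eta^2-o(1))\}.
\]
There are $e^{\vt u+o(u)}$ grid points, so for small $\eta$ the sum of these probabilities tends to zero. Thus $k=(1+o_P(1))uN(e^s)/\dot\kappa$ for all the pairs in question. Since $e^{-s}N(e^s)=s^\beta/c_0$, $d_n/n=c_0/D^\beta$ and $D\sim\log n$, this proves (\ref{time}).

We now bring in the larger sample. Let
\[
Z_n=(S_{n-k_2}-S_{k_2})/d_n,\qquad Q_n=(V_{n-k_2}^2-V_{k_2}^2)/d_n^2 .
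\]
As $X$ is symmetric and $nP(|X|>d_ny)\to1/y$ for $y>0$, we have $(Z_n,Q_n)\stackrel{d}{\to}(Z,Q)$ (cf.\ LePage, Woodroofe and Zinn (1981)). By (\ref{SV}), $nA_k/d_n=Z_n+o_P(1)$ and $n^2\tau_k^2/d_n^2=Q_n+o_P(1)$, uniformly in $k\le k_2$. Lemma \ref{reduce}(c) becomes
\begin{equation}\label{pen}
U_n'=\max_{k_1\le k\le k_2}\sup_s\Big\{W_k(s)-y_k(s)(Z_n+o_P(1))-\tfrac12y_k(s)^2(Q_n+o_P(1))\Big\}+o_P(1).
\end{equation}

Fix $t$ and $\ep>0$. Choose $B$ so that, for large $n$, the event $\{|Z_n|\le B,\ 1/B\le Q_n\le B\}$ has probability at least $1-\ep$, and work on this event. W.h.p.\ the amount subtracted from $W_k(s)$ in (\ref{pen}) is bounded below by a constant. So, for some fixed $A$, only pairs with $W_k(s)>u-A$ matter when $U_n'$ is compared with $u+t$. By Lemma \ref{reduce}(a), we may replace the restriction $k_1\le k\le k_2$ by $2L\le s\le D$, and (\ref{time}) applies.

For $\bar\rho\ge1$, apply Lemma \ref{local}(a) and (\ref{flat}) to those intervals $[2^j\bar\rho\Delta,2^{j+1}\bar\rho\Delta]$, $j\ge0$, that meet $[0,D]$, at the levels $u+(2/\vt)\log(2^j\bar\rho)$. With probability at least $1-K/\bar\rho$,
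\[
W_k(s)\le u+(2/\vt)\log(s/\Delta)\quad\text{for all }k\text{ and all }\bar\rho\Delta\le s\le D .
\]
For large $\bar\rho$, the amount subtracted in (\ref{pen}) at the relevant pairs in this range is at least $(s/\Delta)^{2\beta}/(4B)$. Hence the range $s\ge\bar\rho\Delta$ can be discarded at a cost of $\ep$ in probability.

Take a fine partition $0=\rho_0<\dots<\rho_r=\bar\rho$, and put $J_i=[(\rho_{i-1}\Delta)\vee2L,\ \rho_i\Delta]$. Outside an event of probability at most $2\ep+o(1)$, the event $\{U_n'\le u+t\}$ lies between the two events
\[
\bigcap_{i\le r}\Big\{M(J_i)-u\le t+\rho_i^\beta Z_n+\tfrac12\rho_i^{2\beta}Q_n\pm\ep\Big\}.
\]
By Lemma \ref{poisson} and (\ref{flat}), the variables $M(J_i)-u$ converge jointly to independent variables with distribution functions $x\mapsto\exp\{-(\rho_i-\rho_{i-1})e^{-\vt x}\}$. By Lemma \ref{reduce}(a), they agree w.h.p.\ with functions of the first $k_2$ observations.

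The same argument applies to the reflected sample in (\ref{mirror}), with $-Z_n$ in place of $Z_n$ and with the last $k_2$ observations. The two ends and $(Z_n,Q_n)$ are independent, and the other indices are negligible by Lemma \ref{reduce}(b). Up to an error of $4\ep$, the limit points of $P(U_n\le u+t)$ therefore lie between the two numbers
\[
E\exp\Big\{-2e^{-\vt(t\pm\ep)}\sum_{i\le r}(\rho_i-\rho_{i-1})\cosh(\vt\rho_i^\beta Z)\,e^{-\vt\rho_i^{2\beta}Q/2}\Big\}.
\]
Refining the partition, and then letting $\bar\rho\to\infty$ and $\ep\to0$, we get
\[
P(U_n\le u+t)\to E\exp(-\Xi_\beta e^{-\vt t}).
\]
Since $\vt U_n=L+O_P(\log L)$, we have $\sqrt\vt\,a(n)T_n=L+\vt U_n+o_P(1)$. Also
\[
L+\vt u=b(n)+\log C[\kappa_{\rm c}]+\beta^{-1}\log(\vt\dot\kappa/L).
\]
This gives the stated limit.

Finally, let $\delta>0$ be small. With probability at least $c\delta$ we have $\Gamma_1\le\delta$, $\Gamma_2>1$ and $|\sum_{i\ge2}\epsilon_i/\Gamma_i|\le1/\delta$. On this event $Q\ge\delta^{-2}$ and $|Z|\le2\sqrt Q$, so that $\Xi_\beta\le KQ^{-1/(2\beta)}\le K\delta^{1/\beta}$. Consequently $E\exp(-\Xi_\beta e^{-t})\ge ce^{\beta t}$ as $t\to-\infty$. Every $F_\nu$ has a doubly exponentially small left tail, so the types differ. $\Box$

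\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aue, A., Berkes, I. and Horv\'ath, L. (2008). Selection from a stable box. {\it Bernoulli} {\bf14}, 125--139.

Bertoin, J. (1998). Darling--Erd\H{o}s theorems for normalized sums of i.i.d.\ variables close to a stable law. {\it Ann. Probab.} {\bf26}, 832--852.

Bertoin, J. and Doney, R. A. (1994). Cram\'er's estimate for L\'evy processes. {\it Statist. Probab. Lett.} {\bf21}, 363--365.

Cs\"org\H{o}, M. and Hu, Z. (2013). Change in the mean in the domain of attraction of the normal law via Darling--Erd\H{o}s theorems. arXiv:1304.1370.

Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2003). Darling--Erd\H{o}s theorem for self-normalized sums. {\it Ann. Probab.} {\bf31}, 676--692.

Darling, D. A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. {\it Duke Math. J.} {\bf23}, 143--155.

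de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2007). Pseudo-maximization and self-normalized processes. {\it Probab. Surv.} {\bf4}, 172--192.

Jing, B.-Y., Shao, Q.-M. and Zhou, W. (2008). Towards a universal self-normalized moderate deviation. {\it Trans. Amer. Math. Soc.} {\bf360}, 4263--4285.

Kallenberg, O. (2002). {\it Foundations of Modern Probability}, 2nd ed. Springer, New York.

Klass, M. J. (1976). Toward a universal law of the iterated logarithm, Part I. {\it Z. Wahrsch. Verw. Gebiete} {\bf36}, 165--178.

Lai, T. L. and Siegmund, D. (1977). A nonlinear renewal theory with applications to sequential analysis I. {\it Ann. Statist.} {\bf5}, 946--954.

LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. {\it Ann. Probab.} {\bf9}, 624--632.

Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp Cram\'er-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975.

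Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. {\it Ann. Probab.} {\bf1}, 788--809.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. {\it Ann. Math. Statist.} {\bf41}, 1410--1429.

Shao, Q.-M. (1997). Self-normalized large deviations. {\it Ann. Probab.} {\bf25}, 285--328.

Siegmund, D. (1985). {\it Sequential Analysis: Tests and Confidence Intervals}. Springer, New York.

\endgroup
\end{document}
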